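# Learning the Optimal Long-Term Wholesale Contract against a Forward-Looking Learning Retailer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier posts wholesale prices for $T$ periods and observes only the orders she receives. The retailer learns demand by a method she does not know, possibly from censored sales. He also plans ahead with discount factor $\gamma$, so he may distort orders to influence future prices. Regret analyses of wholesale pricing have compared the supplier with the best one-period price. We compare her with the best long-term policy of a fully informed supply chain, among all randomized, history-dependent policies that do not sell below cost. This benchmark rises from the one-period optimum at $\gamma=0$ toward the entire profit of the integrated chain.

We prove that the minimax regret against it is $\tilde\Theta(\sqrt T+1/(1-\gamma))$. The result holds for every bounded demand distribution and every learning method whose errors shrink at the usual statistical rate. In particular, wholesale prices learned from orders alone earn at least a fraction $\gamma$ of the integrated chain's profit, up to this regret.

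## 1. Introduction

Retailers increasingly leave replenishment to software that estimates demand and plans purchases. Zhao, Zhu and Haskell (2022) asked how a supplier (she) should price when the retailer (he) is learning and she sees neither his data nor his method. They obtained sublinear regret against a clairvoyant who maximizes the current period's profit. That comparison is appropriate when today's trade has no effect on tomorrow's. Two features of supply relationships create such an effect.

1. **Forward-Looking Orders:** A retailer who values future prices may order little in order to make the market look weak. He may also order more than he otherwise would, to keep a favorable price. The supplier can use the second effect to reduce double marginalization, so the best one-period price can be far from her best policy.

2. **Censored Demand:** A retailer usually observes sales rather than demand. Prices determine how much he stocks and hence what he learns. A supplier can respond perfectly to his beliefs in every period while those beliefs stay wrong.

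This leads to our question: *Can a supplier who sees only orders earn as much as the optimal long-term pricing policy would earn if both firms knew the demand distribution?*

### 1.1. Our Contributions

The answer is yes, and we determine the rate. Let $H=1/(1-\gamma)$ be the retailer's effective horizon.

1. We give a policy with regret $\tilde O(\sqrt T+H)$ against the optimal long-term policy (Theorem 1). It needs no regularity of demand, and it depends only logarithmically on the number $M$ of possible order sizes. Both terms are necessary (Theorem 2).

2. The policy earns at least a fraction $\gamma$ of the integrated chain's profit, up to that regret (Corollary 1). This can exceed the one-period benchmark by a factor of $\gamma\log M$.

3. The proof rests on two structural facts. An error in beliefs can be offset by a price cut of the same size in any long-term contract, however patient the retailer is. Also, logarithmically many near-optimal contracts teach him everything that the optimal contract needs him to know.

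4. Under the variation budget $V$ of Zhao et al., with no assumption on demand, we obtain dynamic regret $\tilde O(V^{1/3}T^{2/3}+\sqrt{HVT})$ against the long-term benchmark (Theorem 3). Their bounds, for $\gamma=0$ and known $V$, are $\tilde O(M^{1/3}V^{1/3}T^{2/3})$ and $\tilde O(V^{1/4}T^{3/4})$.

We assume that the supplier can commit to her policy and knows $\gamma$, and that orders are in whole units. We do not claim that the policy is computationally efficient.

### 1.2. Related Works

**Learning Wholesale Prices:** We build on the November 2022 version of Zhao et al. Describing the retailer by perceived distributions, and measuring their changes in Kolmogorov distance, are their ideas. Cesa-Bianchi et al. (2022) and Liu and Rong (2024) study learning of the one-period Stackelberg equilibrium. Deligiannis et al. (2026) combine forward-looking firms with censored demand. Their firms share sales data and Bayesian beliefs, and they characterize Markov perfect equilibria.

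**Relational Contracts:** A one-period wholesale price generally fails to coordinate the chain (Lariviere and Porteus 2001). Repeated trade can restore efficiency (Buehler and Gärtner 2013, Sun and Debo 2014). Our enforceability condition adapts the standard one of Abreu (1988) and Thomas and Worrall (1988). In that literature the designer knows the model. Here the contract must be learned, and the other party is learning too.

**Learning against Strategic Agents:** Amin et al. (2013) introduced regret against a discounting buyer and proved an $\Omega(H)$ lower bound, whose argument we adapt. Zuo (2026) matches that bound with menus. Haghtalab et al. (2022) use delays to obtain nearly myopic responses, as we do in Lemma 4. The benchmarks in these papers are one-period optima. Albert et al. (2025) study when dynamic policies improve on static ones in Bayesian Stackelberg games.

**Censored Feedback:** Besbes and Muharremoglu (2013) quantify the cost of censoring for a single newsvendor. Our exploration rule borrows from policy elimination (Dudík et al. 2011) and from playing the most informative surviving action under one-sided feedback (Han et al. 2020). Our actions are stochastic processes with no bound on their mixing times, and a self-interested agent must agree to carry them out.

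### 1.3. Organization

Section 2 states the model. Section 3 analyzes an informed retailer, and Section 4 treats a learning retailer. Section 5 gives examples and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

Write $[M]=\{1,\dots,M\}$. The retail price is $1$ and the production cost is a constant $c\in(0,1)$. In period $t\in[T]$ the supplier posts $w_t\in[0,1]$, the retailer orders $q_t\in\{0,\dots,M\}$, and demand $\xi_t\in[0,M]$ is realized. Demand may be discrete or continuous, and unsold stock perishes.

The *profile* of a demand distribution $F$ is the nonincreasing vector
$$S(m)=\int_{m-1}^m(1-F(y))\,dy,\qquad m\in[M].$$
Thus $S(m)$ is the expected revenue from the $m$th unit stocked. Two profiles differ in each coordinate by at most the Kolmogorov distance $d_K$ between their distributions. We divide all profits by $M$. The supplier's profit and the retailer's expected profit are then
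$$\varphi(w,q)=\frac{(w-c)q}{M},\qquad u_S(w,q)=\frac1M\sum_{m=1}^q(S(m)-w).$$

The supplier announces a policy $\pi$ that maps past prices and orders to the next price. She may toss coins, whose outcomes become public when tossed.

### 2.1. Retailer Model

**Assumption 1.** There is $\gamma\in[0,1)$ such that, in each period $t$, the retailer has a perceived distribution $\hat F_t$ with profile $\hat S_t$, and $q_t$ is the first order of a contingent plan maximizing
$$\mathbb E\sum_{k=t}^T\gamma^{k-t}u_{\hat S_t}(w_k,q_k)$$
against $\pi$. Ties are arbitrary, except that he orders $M$ when the price is zero and $\pi$ disregards the order.

At $\gamma=0$ this is the best-response model of Zhao et al., who use the same convention for free goods. As in their model, any deliberate exploration by the retailer is expressed through $\hat F_t$.

Sales reveal how much of unit $m$ was sold only when that unit was stocked. Let $N_t(m)=|\{k<t:q_k\ge m\}|$.

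**Assumption 2.** Demands are i.i.d. with unknown profile $S$. For a known $b\ge1$, with probability at least $1-1/T$,
$$|\hat S_t(m)-S(m)|\le r(N_t(m))\quad\text{for all }t\in[T],\ m\in[M],\qquad r(n):=\sqrt{b/(n+1)}.$$

Within these limits beliefs can move arbitrarily. They are unrestricted on units that have never been stocked. Section 5 shows that standard methods have $b=O(\log(MT))$. The notation $\tilde O$ hides powers of $b$ and $\log(MT)$, and treats $c$ as fixed.

### 2.2. Supplier's Regret

Call the retailer *informed* if $\hat S_t=S$ for all $t$. Let $\mathrm{OPT}_T(S)$ be the supremum of $\mathbb E\sum_t\varphi(w_t,q_t)$ over all policies with prices in $[c,1]$, against an informed retailer who breaks ties in the supplier's favor. These policies may depend on $S$. We define
$$\mathrm{Reg}(\pi,T)=\mathrm{OPT}_T(S)-\mathbb E\sum_{t=1}^T\varphi(w_t,q_t).$$
As in Zhao et al., the learning supplier is allowed to price below cost.

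## 3. Stationary Retailer

We first locate the benchmark between the one-period optimum and the integrated chain's profit, which are
$$\varphi^*(S)=\max_{m\in[M]}\frac{m(S(m)-c)^+}{M},\qquad W^*(S)=\max_q u_S(c,q).$$

**Proposition 1.** We have $\max\{T\varphi^*,\ \gamma(T-1)W^*\}\le\mathrm{OPT}_T\le TW^*$. If $\gamma=0$, then $\mathrm{OPT}_T=T\varphi^*$.

**Example 1.** If $S(m)=c+(1-c)/m$, then $W^*\ge\varphi^*\log M$. For a smooth example, take uniform demand in the limit of large $M$, and put $z=(1-c)/2$. At the best one-period price $1-z$, a myopic retailer orders $zM$. Suppose the supplier keeps this price only while he orders $(1+\sqrt\gamma)zM$. He earns $(1-\gamma)z^2/2$ per period by complying and gains $\gamma z^2/2$ once by defecting. Over an unbounded horizon he is willing to comply, and her profit rises by the factor $1+\sqrt\gamma$.

We next describe long-term policies in a form that can be learned. Fix an integer $K\ge1$ and set
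$$\delta=1/K,\qquad D=\lceil H\log(4HMK)\rceil,\qquad \sigma=\sum_{k>D}\gamma^k\le\frac{\delta}{4M}.\tag{1}$$
The *grid* is $\{0,\delta,\dots,1\}$. Let $c_-$ be the largest grid point not exceeding $c$.

A *schedule* is the law of an infinite random sequence $(w_k,x_k)_{k\ge1}$ of grid prices and *quotas* $x_k\in\{0,\dots,M\}$. A *tail* of a schedule is the conditional law of its remainder after a finite history of positive probability, possibly the empty history. The retailer is free to miss a quota, but future prices will respond.

Define $u_L$ as above for any vector $L\in\mathbb R^M$, and let
$$\ell_L(w,x)=\max_{q\le x}u_L(w,q)-u_L(w,x),\qquad \psi(w,x)=\min_{q\ge x}\varphi(w,q).$$
Here $\ell_L$ is the temptation to miss the quota, and $\psi$ is the profit guaranteed when the quota is met. The function $\psi$ takes values in $[-c,1-c]$, is 1-Lipschitz in $w$, and equals $\varphi$ for $w\ge c$.

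**Definition 1.** A schedule is *$L$-enforceable* if, after every positive-probability history ending in a pair $(w_k,x_k)$ with $\ell_L(w_k,x_k)>0$,
$$\ell_L(w_k,x_k)\le\sigma+\mathbb E\Big[\sum_{l=1}^D\gamma^l u_L(w_{k+l},x_{k+l})\ \Big|\ \text{history}\Big].\tag{2}$$

Tails of enforceable schedules are enforceable. For a schedule $P$, write $J_n(P)=\mathbb E\sum_{k\le n}\psi(w_k,x_k)$. For a grid point $a$, define
$$\rho(L,a)=\frac1T\max\ \mathbb E\sum_{k\ge1}(1-1/T)^{k-1}\psi(w_k,x_k),$$
where the maximum is over $L$-enforceable schedules with all prices at least $a$.

**Lemma 1.** The maximum is attained, and $0\le\rho(L,a)\le1-c$. Moreover:

(i) Every $L$-enforceable schedule $P$ with prices at least $a$ has $J_n(P)\le n\rho(L,a)+D$ for all $n$.

(ii) Every tail of a maximizer satisfies $\mathbb E\sum_{k\le\tau}(\psi(w_k,x_k)-\rho(L,a))\ge-2D$. Here $\tau\le T$ may be random, provided that whether $\tau\ge k$ is decided before the $k$th pair is drawn.

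**Lemma 2.** For every profile $S$, $\mathrm{OPT}_T(S)\le T\rho(S,c_-)+T\delta+D$.

The next lemma converts errors in beliefs into price cuts. The cut does not grow with $H$, and it depends only on errors below the current quota.

**Lemma 3.** Let $(w_k,x_k)$ be $S$-enforceable with prices at least $a$. Let $d$ map quotas to grid points in $[0,a]$, with $L(m)\ge S(m)-d(x)$ whenever $1\le m\le x$. Then $(w_k-d(x_k),x_k)$ is $L$-enforceable. This holds for arbitrary vectors $S,L$. In particular, $\rho(L,0)$ is nondecreasing in $L$.

## 4. Learning Retailer

Our policy $\pi_{\mathrm{LEC}}$ (**L**earning **E**nforceable **C**ontracts) alternates between two routines. A sweep reads the retailer's beliefs. A trial earns profit while he collects data.

### 4.1. Sweeps

A *sweep* posts the prices $\delta,2\delta,\dots,1$ once each, and then posts $1$ for $D$ periods, regardless of orders. For $m\in[M]$, let $G(m)$ be the largest of the first $K$ prices at which he ordered at least $m$. Set $G(m)=0$ if there is none.

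**Lemma 4.** Under Assumption 1, for each $m$ there are periods $t',t''$ of the sweep with $\hat S_{t'}(m)\ge G(m)-\delta$ and $\hat S_{t''}(m)\le G(m)+2\delta$.

### 4.2. Trials

A *trial of length $n$* of a schedule draws its pairs publicly, one per period, and posts their prices for $n+D$ periods. Quotas are *checked* in the first $n$ periods only. If a checked quota is missed, the trial is aborted and the price is $1$ for the next $D$ periods.

**Lemma 5.** Under Assumption 1, consider a checked period $t\le T-D$ in a trial of an $L$-enforceable schedule. If $\hat S_t\ge L+\delta$ coordinatewise, the retailer meets the quota.

### 4.3. Algorithm and Regret Bound

Set $K=\lceil\sqrt T\rceil$, $B=76\sqrt{bT}$, $R=\lceil2\log_2T\rceil$ and $n_0=\lceil81b/c^2\rceil$.

**Algorithm 1 ($\pi_{\mathrm{LEC}}$).** Post price $0$ for $n_0$ periods, recording each order as $M$. Set $L\equiv-1$. Then, until time runs out, perform stages $j=0,1,\dots,\lfloor\log_2T\rfloor$:

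1. Let $N(m)$ be the current counts. Run a sweep, and update
$$L(m)\leftarrow\max\{L(m),\ G(m)-2r(N(m))-2\delta\}.$$
2. Put $\hat\rho_j=\rho(L,0)$. Let $\mathcal C_j$ be the set of $L$-enforceable schedules $P$ with
$$J_k(P)\ge k\hat\rho_j-B-2D\quad\text{for all }k\le2^j.$$
3. For $i=0,\dots,j$, find the largest $z_i\in\{0,\dots,M\}$ for which some schedule in $\mathcal C_j$ satisfies
$$\mathbb P\big(|\{k\le2^j:x_k\ge z_i\}|\ge2^i\big)\ge\tfrac12 .$$
Run $R$ independent trials of length $2^j$ of such a schedule.

Post $1$ in any remaining periods.

The set $\mathcal C_j$ is nonempty by Lemma 1(ii), and the value $0$ always qualifies in step 3. Schedules are selected by a fixed public rule.

**Theorem 1.** Under Assumptions 1 and 2, for all $T\ge2$,
$$\mathrm{Reg}(\pi_{\mathrm{LEC}},T)\le C\Big[\big(\sqrt{bT}+H\log(MT)\big)\log^3T+b/c^2\Big],$$
where $C$ is a universal constant.

**Theorem 2.** Let $M\ge1$ and $b,H\le T$. For every policy $\pi$ there are a demand distribution and a retailer satisfying Assumptions 1 and 2 with
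$$\mathrm{Reg}(\pi,T)\ge\frac{1-c}{9}\big(\sqrt{bT}+H\big).$$

Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** The expected profit of $\pi_{\mathrm{LEC}}$ is at least $T\max\{\varphi^*,\gamma W^*\}-\tilde O(\sqrt T+H)$. When $H$ is of order $\sqrt T$, it is within $\tilde O(\sqrt T)$ of the profit of an integrated chain that knows the demand distribution.

### 4.4. Proof Outline of Theorem 1

The vector $L$ stays below the retailer's beliefs, so he meets the quotas by Lemma 5. The difficulty is to show that $\hat\rho_j$ approaches $\rho(S,c_-)$, although $L$ may remain inaccurate on rarely stocked units.

By Lemma 3, a schedule that is optimal for $S$ becomes $L$-enforceable after a price cut of order $r(N(x_k))+\delta$ in period $k$. We show by induction that, while $\hat\rho_j<\rho(S,c_-)$, these cuts total at most $B$ in expectation over $2^j$ periods, starting from any history.

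If this holds in stage $j$, then every tail of the optimal schedule lies in $\mathcal C_j$ after the cuts. By the choice of $z_i$, each tail has probability below $1/2$ of exceeding $z_i$ as many as $2^i$ times. Since this is true of all tails, a renewal argument bounds the expected number of such periods by $2^{i+1}$. Meanwhile, the trials give the retailer $2^i$ observations of every unit up to $z_i$. Hence units that the optimal schedule uses often have been observed often, which closes the induction.

### 4.5. Retailers with Bounded Variation

We now drop Assumption 2 and allow arbitrary demand. Following Zhao et al., we evaluate the benchmark at the current perceived distribution. At $\gamma=0$ the benchmark below is $\sum_t\varphi^*(\hat S_t)$, which is theirs for whole-unit orders.

**Theorem 3.** Suppose Assumption 1 holds and $\sum_{t<T}d_K(\hat F_t,\hat F_{t+1})\le V$ almost surely, for a known $V\in[1,T/H]$. There is a policy with
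$$\mathbb E\sum_{t=1}^T\Big(\frac{\mathrm{OPT}_T(\hat S_t)}T-\varphi(w_t,q_t)\Big)=\tilde O\big(V^{1/3}T^{2/3}+\sqrt{HVT}\big).$$

We do not claim that this rate is optimal.

## 5. Examples of Retailer's Strategies

Let $\Lambda=\log(2MT^2)$. Let $\tilde S_t(m)$ be the average fraction of unit $m$ sold in the periods before $t$ in which it was stocked, with any value in $[0,1]$ if there were none.

**Proposition 2.** Suppose demands are i.i.d. Assumption 2 holds with $b=\Lambda$ for each of the following:

(i) sample average approximation from fully observed demand;

(ii) sample average approximation from sales, $\hat S_t(m)=\min_{m'\le m}\tilde S_t(m')$.

It holds with $b=(1+\kappa)^2\Lambda$ for any profiles within $\kappa\sqrt{\Lambda/(N_t(m)+1)}$ of a fixed one of these estimators.

The last statement covers optimistic and pessimistic retailers, and arbitrary switching between them. By Pinsker's inequality, it also covers any choice from a Kullback–Leibler ball of radius $O(1/t)$ around the empirical distribution, as in distributionally robust optimization.

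## 6. Conclusion

The optimal long-term wholesale policy can be learned from orders alone, even when the retailer is strategic and learns from censored sales. His statistical error and his patience contribute additively to the regret, and each contribution is tight up to logarithmic factors. Open directions include a polynomial-time implementation, an unknown discount factor, and a benchmark that may sell below cost.

# Electronic Companion

We repeatedly use three facts about the retailer's perceived profit in a period. It is at most $1$, it is at most $0$ at price $1$, and it equals $0$ if he orders nothing.

## EC.1. Additional Material for Section 3

### Proof of Proposition 1

Consider a retailer whose perceived profile is always $S$, and let $U_t\ge0$ be his optimal continuation value in period $t$, with $U_{T+1}=0$. The Bellman equation gives $\mathbb EU_t=\mathbb Eu_S(w_t,q_t)+\gamma\mathbb EU_{t+1}$. Therefore, under any policy,
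$$\mathbb E\sum_tu_S(w_t,q_t)=\mathbb EU_1+(1-\gamma)\sum_{t\ge2}\mathbb EU_t\ge\mathbb EU_1\ge0.\tag{3}$$
Since $\varphi+u_S\le W^*$, we get $\mathrm{OPT}_T\le TW^*$.

A constant price attains $T\varphi^*$. If $\gamma=0$, an order $q\ge1$ at price $w$ requires $w\le S(q)$, so no period yields more than $\varphi^*$.

Finally, let $q^*$ attain $W^*$, and choose $w\in[c,1]$ with $\varphi(w,q^*)=\gamma W^*$. As long as all past orders equal $q^*$, post $w$ before period $T$ and $c$ in period $T$. Otherwise post $1$. A complying retailer earns $(1-\gamma)W^*$ in each period before $T$ and $W^*$ in period $T$, so his continuation value is always $W^*$. Deviating yields at most $\max_qu_S(c,q)=W^*$. Complying is therefore optimal, and the supplier earns $\gamma(T-1)W^*$. ∎

### Proof of Lemma 1

Laws of sequences over a finite alphabet form a weakly compact set. After multiplication by the probability of its history, each constraint (2) is a linear inequality in finitely many cylinder probabilities. The objective is continuous, and the constant schedule $(1,0)$ is feasible with value $0$. So a maximizer $P^*$ exists, and its value $A=T\rho(L,a)$ lies in $[0,T(1-c)]$.

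Let $q^\circ$ maximize $u_L(a,\cdot)$. To *restart* a feasible schedule after a history, replace its remainder by $D$ copies of $(a,q^\circ)$ followed by a fresh copy of $P^*$. This preserves feasibility:

- In the constraints of earlier periods, every replaced term becomes the largest possible value of $u_L$.
- The $D$ inserted periods have $\ell_L=0$.
- Later periods inherit their constraints from $P^*$.

Put $\beta=1-1/T$. The new remainder has $\beta$-discounted value at least $-cD+\beta^DA\ge A-D$.

For a feasible schedule, let $Y_k$ be the $\beta$-discounted value of its tail after $k-1$ periods. Tails are feasible, so $Y_k\le A$. Also, $Y_k$ is the conditional expectation of $\psi(w_k,x_k)+\beta Y_{k+1}$ before the $k$th draw. Summing over $k\le\tau$ gives
$$\mathbb E\sum_{k\le\tau}\psi(w_k,x_k)=\mathbb E\Big[Y_1-Y_{\tau+1}+\frac1T\sum_{k\le\tau}Y_{k+1}\Big].\tag{4}$$

For (i), restart $P$ after every history of length $n$. This leaves $J_n$ unchanged and makes $Y_{n+1}\ge A-D$. Then (4) gives $J_n(P)\le D+nA/T$.

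For (ii), every tail of a maximizer has value at least $A-D$, since otherwise a restart would improve it. Applying (4) to such a tail, the right side is at least $-D+(A-D)\mathbb E\tau/T\ge\rho(L,a)\mathbb E\tau-2D$. ∎

### Proof of Lemma 2

Take a policy with prices at least $c$ and an informed retailer. Extend the resulting process $(w_t,q_t)$ by $(1,0)$ after period $T$. In period $t$ he could order any $q\le q_t$ and nothing thereafter. Optimality therefore gives
$$\ell_S(w_t,q_t)\le\mathbb E_t\sum_{l\ge1}\gamma^lu_S(w_{t+l},q_{t+l})\le\sigma+\mathbb E_t\sum_{l=1}^D\gamma^lu_S(w_{t+l},q_{t+l}),$$
where $\mathbb E_t$ conditions on the public history through $q_t$.

Round every price down to the grid. This cannot raise $\ell_S$ or lower $u_S$. Taking conditional expectations given the rounded history shows that the rounded process, with quotas $q_t$, is $S$-enforceable. Its prices are at least $c_-$, and its value of $\psi$ in period $t$ is at least $\varphi(w_t,q_t)-\delta$. Now apply Lemma 1(i). ∎

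### Proof of Lemma 3

For $m\le x$ we have $L(m)-(w-d(x))\ge S(m)-w$. Summing over $m\le x$, and separately over $q<m\le x$, gives
$$u_L(w-d(x),x)\ge u_S(w,x),\qquad \ell_L(w-d(x),x)\le\ell_S(w,x).$$
The map $(w,x)\mapsto(w-d(x),x)$ is injective, so the two schedules condition on the same events. Hence (2) is preserved. Taking $d=0$ gives the monotonicity. ∎

## EC.2. Additional Material for Section 4

### Proof of Lemma 4

Let $t$ be one of the first $K$ periods of the sweep. The next $D$ prices do not depend on any order. The retailer can order myopically through period $t+D$ and then stop, whereas any plan collects at most $\sigma$ in discounted profit after $t+D$. So $q_t$ maximizes $u_{\hat S_t}(w_t,\cdot)$ to within $\sigma\le\delta/M$.

Compare $q_t$ with $q_t-1$ and with $q_t+1$, and use that $\hat S_t$ is nonincreasing. This gives
$$q_t\ge m\ \Rightarrow\ \hat S_t(m)\ge w_t-\delta,\qquad q_t<m\ \Rightarrow\ \hat S_t(m)\le w_t+\delta.$$
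Apply the first implication at price $G(m)$ and the second at price $G(m)+\delta$. If $G(m)=0$ or $G(m)=1$, respectively, the claimed inequality is trivial. ∎

### Proof of Lemma 5

Let $(w,x)$ be the current pair and $\ell=\ell_L(w,x)$. If $\ell=0$, the retailer can order $x$ and then stop. If $\ell>0$, he can order $x$, order exactly the next $D$ quotas, and then stop. By (2) and $u_{\hat S_t}\ge u_L$, in either case he secures at least
$$u_{\hat S_t}(w,x)+\ell-\sigma.$$

An order $q<x$ is followed by $D$ periods at price $1$. Since $\hat S_t\ge L+\delta$, any plan starting with $q$ yields at most
$$u_{\hat S_t}(w,q)+\sigma\le u_{\hat S_t}(w,x)+\ell-\delta/M+\sigma.$$
This is strictly smaller by (1). ∎

### Proof of Theorem 1

Regret is at most $T$, so we may assume $T>\max\{n_0,D\}$. Then $\delta<c/9$, $r(n_0)<c/9$ and $D=O(H\log(MT))$. Write $\rho=\rho(S,c_-)$, and let $P^*$ attain it.

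**Step 1: The good event.** Regard each trial's sequence of pairs as drawn in full and revealed one pair at a time. Let $\mathcal E$ be the event that the inequalities of Assumption 2 hold and that, for every pair $(j,i)$ reached, at least one of its $R$ sequences has $2^i$ or more quotas of size at least $z_i$ among its first $2^j$ terms. Then
$$\mathbb P(\mathcal E^c)\le1/T+(1+\log_2T)^2\,2^{-R}\le2/T.$$
Steps 2 and 3 take place on $\mathcal E$ and concern stages whose first trial starts by period $T-D$.

**Step 2: The estimates.** Let $N^j$ be the counts at the start of stage $j$, let $L_j$ be the updated vector, and put $r_j(m)=r(N^j(m))$. Counts only increase over time, so Lemma 4 gives
$$G(m)-\delta-r_j(m)\le S(m)\le G(m)+2\delta+r_j(m).$$

The left inequality implies $\hat S_t(m)\ge G(m)-\delta-2r_j(m)$ in all later periods. The same holds for earlier sweeps, so $\hat S_t\ge L_j+\delta$. By Lemma 5, every checked quota through period $T-D$ is met. In particular, the last stage cannot finish by then, because $R\,2^{\lfloor\log_2T\rfloor}>T$.

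The right inequality implies $S(m)-L_j(m)\le3r_j(m)+4\delta$. Let $d_j(x)$ be $3r_j(x)+4\delta$ rounded up to the grid. Then
$$d_j(x)\le3r_j(x)+5\delta\le c-\delta\le c_-.$$
Since $r_j$ is nondecreasing in its argument, Lemma 3 applies. Every tail of $P^*$ becomes $L_j$-enforceable when its prices are cut by $d_j$.

**Step 3: The price cuts are small.** We claim that if $\hat\rho_j<\rho$, then every tail of $P^*$ satisfies
$$\mathbb E\sum_{k\le2^j}d_j(x_k)\le B.\tag{5}$$
In this step, probabilities and expectations refer only to the tail, with the algorithm's history held fixed.

The claim is clear for $j=0$. Suppose it holds for $j$, and that $\hat\rho_{j+1}<\rho$. Since $L_j\le L_{j+1}$, we also have $\hat\rho_j<\rho$. Put $n=2^j$. By Lemma 1(ii) and (5), each tail with prices cut by $d_j$ has
$$J_k\ge k\rho-2D-B\qquad\text{for all }k\le n.\tag{6}$$
It therefore belongs to $\mathcal C_j$.

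Let $X_i=|\{k\le n:x_k>z_i\}|$, with $z_i$ from stage $j$. Price cuts do not change quotas. So the maximality of $z_i$ gives $\mathbb P(X_i\ge2^i)<1/2$ for every tail of $P^*$.

When the running count reaches $l2^i$, the remainder is again a tail of $P^*$, and at most $n$ periods are left. By induction on $l$, $\mathbb P(X_i\ge l2^i)\le2^{-l}$. Hence $\mathbb EX_i\le2^{i+1}$. Applying this to two consecutive windows of length $n$ gives, for every tail,
$$\mathbb E\,|\{k\le2n:x_k>z_i\}|\le2^{i+2}.\tag{7}$$

On $\mathcal E$, the trials of stage $j$ ensure $N^{j+1}(x)\ge2^i$ for all $x\le z_i$. Considering the least $i$ with $x>z_i$, if there is one, we obtain
$$r_{j+1}(x)\le\sqrt b\,\Big(2^{-j/2}+\sum_{i=0}^j2^{-(i-1)/2}\,\mathbf 1\{x>z_i\}\Big)\quad\text{for every }x.$$
Together with (7), this yields
$$\mathbb E\sum_{k\le2n}r_{j+1}(x_k)\le\sqrt b\,\Big(2\sqrt n+4\sqrt2\sum_{i=0}^j2^{i/2}\Big)\le22\sqrt{bn}.$$
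Thus $\mathbb E\sum_{k\le2n}d_{j+1}(x_k)\le66\sqrt{bn}+10\delta n\le B$, which proves the claim.

Whenever $\hat\rho_j<\rho$, (6) therefore holds, while Lemma 1(i) gives $J_{2^j}\le2^j\hat\rho_j+D$ for the same schedules. We conclude that in every stage
$$2^j(\rho-\hat\rho_j)^+\le B+3D.\tag{8}$$

**Step 4: Summing the regret.** There are at most $I=R(1+\log_2T)^2$ trials. Consider a trial of $P\in\mathcal C_j$ that starts in period $t_0\le T-D$. Put
$$k=\min\{2^j,\ T-D-t_0+1\},\qquad \zeta=J_k(P)-\sum_{l\le k}\psi(w_l,x_l).$$
Given the history before the trial, $\zeta$ has mean zero, and $|\zeta|\le T$. The sum $Z$ of these variables over all such trials therefore has $\mathbb EZ=0$ and $|Z|\le IT$.

On $\mathcal E$, the first $k$ quotas are met. By (8) and the definition of $\mathcal C_j$, the profit in those periods falls short of $k\rho$ by at most $2B+5D+\zeta$. Any other period falls short of $\rho$ by at most $1$. Hence, on $\mathcal E$,
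$$T\rho-\sum_t\varphi(w_t,q_t)\le n_0+D+(1+\log_2T)(K+D)+I(2B+6D)+Z.$$
The left side is always at most $T$, and $\mathbb E[Z\mathbf 1_{\mathcal E}]=-\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le2I$. Taking expectations and applying Lemma 2 gives
$$\mathrm{Reg}(\pi_{\mathrm{LEC}},T)=O\big(n_0+I(B+D)\big),$$
which is the stated bound. ∎

### Proof of Theorem 2

Put $a=1-c$. Let demand equal $M$ with probability $p\ge c$, and $0$ otherwise. Then $S\equiv p$, and Proposition 1 gives $\mathrm{OPT}_T=T(p-c)$.

First take $p=c+a\sqrt{b/T}$ and a retailer with $\hat S_t\equiv c$. Assumption 2 holds because $N_t(m)+1\le T$. His perceived profit is $-\varphi$, so by (3) the supplier's expected profit is at most $0$. Her regret is at least $a\sqrt{bT}$.

Next take informed retailers with $p=c+a/2$ and with $p=1$. For either of them,
$$\mathrm{Reg}(\pi,T)=(p-c)\,\mathbb E\sum_t(1-q_t/M)+\mathbb E\sum_tu_S(w_t,q_t).$$
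Let $Q=\mathbb E\sum_t\gamma^{t-1}q_t/M$ for the first retailer. By (3), the regret against him is at least $(a/2)(\sum_{t\le T}\gamma^{t-1}-Q)$. The second retailer can copy the first one's plan, so his value satisfies $\mathbb EU_1\ge aQ/2$. By (3), the regret against him is at least $aQ/2$.

Since $\sum_{t\le T}\gamma^{t-1}\ge H/2$, one of these two regrets is at least $aH/8$. Finally, $\max\{\sqrt{bT},H/8\}\ge(\sqrt{bT}+H)/9$. ∎

### Proof of Theorem 3

Use (1) with
$$K=\big\lceil\min\{(T/V)^{1/3},(T/(HV))^{1/2}\}\big\rceil,\qquad n=\lceil T/(KV)\rceil.$$
The policy repeats the following epoch. It runs a sweep, sets $L=G-3\delta$, and runs one trial of length $n$ of a schedule attaining $\rho(L,0)$.

Let $V_e$ be the variation within epoch $e$. By Lemma 4, throughout that epoch,
$$L+2\delta-V_e\le\hat S_t\le L+5\delta+V_e.$$
By Lemma 5, a trial can be aborted by period $T-D$ only if $V_e>\delta$. So at most $T/n+KV+1\le2KV+1$ epochs start by then.

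Let $d$ be $5\delta+V_e$ rounded up to a multiple of $\delta$. If $d\le c_-$, Lemma 3 gives $\rho(\hat S_t,c_-)\le\rho(L,0)+d$. Otherwise $d>c$. In both cases,
$$\rho(\hat S_t,c_-)\le\rho(L,0)+(6\delta+V_e)/c.$$

Apply Lemma 1(ii), with $\tau$ the number of checked periods that the trial reaches by $T-D$. Over those periods, the expected shortfall from the rate $\rho(L,0)$ is at most $2D+1$, where the $1$ accounts for a missed quota. Each epoch has at most $K+2D$ unchecked periods. Lemma 2 then bounds the total regret by
$$T\delta+2D+\frac{6T\delta+nV}{c}+(2KV+1)(K+4D+1).$$
Since $nV\le T/K+V$, this is $\tilde O(T/K+VK^2+VKH)$. Our choice of $K$ gives the claim. ∎

## EC.3. Additional Material for Section 5

### Proof of Proposition 2

Fix $m$. Orders are placed before demand is realized. So the fractions of unit $m$ sold in the successive periods in which it is stocked form an initial segment of an i.i.d. sequence in $[0,1]$ with mean $S(m)$.

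By Hoeffding's inequality and a union bound over $m$ and $n\le T$, with probability at least $1-1/T$ every average of the first $n\ge1$ terms is within $\sqrt{\Lambda/(2n)}\le\sqrt{\Lambda/(n+1)}$ of $S(m)$. The bound $\sqrt{\Lambda/(n+1)}$ is trivial for $n=0$. Thus $|\tilde S_t(m)-S(m)|\le r(N_t(m))$ with $b=\Lambda$.

For $m'\le m$ we have $S(m')\ge S(m)$ and $N_t(m')\ge N_t(m)$. Taking the minimum over $m'\le m$ therefore preserves both sides of this bound, which proves (ii). The same Hoeffding argument with $t-1\ge N_t(m)$ observations proves (i). The last statement follows from the triangle inequality. ∎
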